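# Gamma Kernel Regression for Non-negative Stationary Ergodic Processes: Short Proofs by Fourier Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the uniform strong consistency and the asymptotic normality of the perturbed gamma kernel regression estimator of Chaubey, Laïb and Sen. We keep their stationary ergodic setting, with their conditions on conditional densities and conditional moments. We state explicitly the continuity of the regression function and, for normality, of the conditional variance, which their arguments also use. Consistency follows from a Cauchy bound on the characteristic function of the kernel, an elementary exponential inequality and Jensen's inequality. The proof needs no truncation, no covering of the interval and no Stirling approximation. It applies to square-integrable responses under their bandwidth condition, and to responses with a moment of order between one and two under a modified one. An example shows that square integrability cannot be omitted if their truncation level is left arbitrary. Normality at interior and boundary points comes from a single application of the martingale central limit theorem.

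*Key words and phrases:* characteristic function; ergodic processes; gamma kernel; martingale difference; normality; regression function; uniform consistency.

*AMS subject classifications:* Primary 62G08, 62G20; secondary 60G42, 62M10.

## 1 Introduction

Symmetric kernels put mass outside the support of a non-negative regressor, which biases the resulting estimators near the origin. Chen [6] proposed gamma kernels as a remedy in density estimation. His kernel was later studied for mixing time series by Bouezmarni and Rombouts [3], and for regression with independent data by Shi and Song [13]. Chaubey, Sen and Sen [5] took a different family, with a common shape parameter, and treated the origin by slightly shifting the point of evaluation.

Chaubey, Laïb and Sen [4] carried the latter construction over to regression with stationary ergodic data. Their main results are uniform strong consistency on a compact interval and asymptotic normality, including at the origin (Theorems 3.1 and 3.2 of [4]). The proofs pass through four propositions and ten lemmas. For consistency, they truncate the responses, cover the interval by a grid, estimate the oscillation of the kernel between grid points, and apply a martingale inequality at each point.

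The closest later work that we know is by Rosa and Nogueira [12], who prove analogous theorems for Chen's kernel. They too use truncation, a grid and Azuma's inequality, and they control the oscillation through Stirling's formula and the digamma function.

The present paper reproves both theorems of [4] without these steps. The modulus of the characteristic function of the kernel decreases as the point of evaluation moves to the right, so one multiple of a Cauchy density dominates all these characteristic functions. Fourier inversion then bounds the *supremum* of the stochastic error by an *average* of martingales. Jensen's inequality transfers an exponential bound from each martingale to the average, and no union bound over points is needed. For normality, we separate the regression errors from the smoothing error at the outset, so that the conditional variance becomes a single explicit integral.

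The ingredients are known. Fourier inversion was used to prove uniform consistency in probability by Parzen [11] for densities, and by Bierens [2] for regression with dependent data. Our exponential inequality is a crude variant of the self-normalized inequalities of de la Peña, Klass and Lai [7], Bercu and Touati [1] and Delyon [8]. Averaging exponential supermartingales is familiar from the method of mixtures in [7]. Centering at conditional expectations and the use of the martingale central limit theorem follow [4], and a related splitting of the conditional variance appears in [12]. Our contribution is the way these tools are combined. Apart from textbook analysis, the only results quoted without proof are Birkhoff's ergodic theorem and the martingale central limit theorem.

Section 2 gives the estimator and the assumptions, including those left implicit in [4]. Section 3 states the results, and Section 4 shows by an example why a moment assumption is needed. The proofs are in the Appendix. The mean squared error expansion and the multivariate extension in [4] are not considered.

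## 2 The smooth estimator of the regression function

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary ergodic process with values in $\mathbb R^+\times\mathbb R^+$, where $\mathbb R^+=[0,\infty)$. Let $\phi$ be a Borel function such that $U_i=\phi(Y_i)$ is integrable. As in [4], we assume throughout that $X_1$ has a density $f$ that is bounded and continuous on $\mathbb R^+$, and that $m(x)=\mathbb E(U_1\mid X_1=x)$ is bounded. Put $h=mf$.

For $y>0$ and $v>0$, let

$$Q_{y,v}(t)=\frac{t^{\alpha-1}e^{-\alpha t/y}}{(y/\alpha)^{\alpha}\,\Gamma(\alpha)},\qquad t>0,\quad \alpha=v^{-2},$$

and $Q_{y,v}(t)=0$ for $t\le0$. This is the gamma density with mean $y$ and variance $y^2v^2$. Given positive sequences $v_n$ and $\epsilon_n$, define

$$h_n(y)=\frac1n\sum_{i=1}^nU_i\,Q_{y,v_n}(X_i),\qquad f_n(y)=\frac1n\sum_{i=1}^nQ_{y,v_n}(X_i).$$

The estimator of [4] is

$$\tilde m_n(x)=\frac{h_n(x+\epsilon_n)}{f_n(x+\epsilon_n)},\qquad x\ge0 .$$

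### 2.1 Notations and Assumptions

Let $\mathcal F_i=\sigma\{(X_j,Y_j):1\le j\le i\}$, with $\mathcal F_0$ trivial, and let $\mathcal G_i=\mathcal F_i\vee\sigma(X_{i+1})$. Write $\mathcal P_1\xi=\mathbb E(\xi\mid\mathcal F_1)-\mathbb E\xi$. The symbols $\|\cdot\|$ and $\|\cdot\|_2$ denote the supremum norm on $\mathbb R^+$ and the norm of $L^2(\mathbb P)$. Fix $J=[a,b]$ with $0\le a<b$, and put $a_n=a+\epsilon_n$ and $b_n=b+\epsilon_n$. The labels below follow [4].

**(A0)** $v_n\to0$, $\epsilon_n\to0$ and $nv_n\to\infty$.

**(A1)** Each $X_i$ has a conditional density $f(\cdot\mid\mathcal F_{i-1})$ given $\mathcal F_{i-1}$.

**(A2)** The average $f_n^*=n^{-1}\sum_{i=1}^nf(\cdot\mid\mathcal F_{i-1})$ satisfies $\|f_n^*-f\|\to0$ a.s.

**(A3)** $\inf_Jf>0$.

**(A4)** For every $i$, almost surely, (i) $\mathbb E(U_i\mid\mathcal G_{i-1})=m(X_i)$, and (ii) $\mathbb E(U_i^2\mid\mathcal G_{i-1})=W_2(X_i)<\infty$.

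**(A5)** For some $\gamma>0$, $\mathbb E|U_1|^{1+\gamma}<\infty$, and $\mathbb E(|U_i|^{1+\gamma}\mid\mathcal G_{i-1})=L(X_i)$ a.s. for every $i$.

**(A6)** (i) For some $\delta>0$, $\mathbb E|U_1|^{2+\delta}<\infty$, and $t\mapsto\mathbb E(|U_1|^{2+\delta}\mid X_1=t)$ is bounded near the point $x$ under study. (ii) The functions $m$ and $f$ have bounded first and second derivatives.

**(A7)** $\Theta:=\sup_t\sum_{j\ge1}\|\mathcal P_1f(t\mid\mathcal F_j)\|_2<\infty$.

### 2.2 Comments on the assumptions

Each condition above is implied by its namesake in [4]. We have dropped the continuity of the conditional densities, the convergence of their averaged squares, the boundedness and continuity of $L$, and the differentiability required in (A6)(i). Condition (A7) goes back to Wu [14].

Two continuity conditions are used in the proofs of [4] without being listed in the theorems. We state them where they are needed, as do Rosa and Nogueira [12].

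The first is the continuity of $m$ at the points of $J$, which is needed in [4] to apply Hille's lemma. It cannot simply be dropped, because a uniform limit of the continuous functions $\tilde m_n$ is continuous.

The second is the continuity of $W_2$ at $x$. The value $W_2(x)$ enters the limiting variance, and the proof in [4] even applies a Taylor expansion to $W_2f$.

## 3 Main Results

### 3.1 Uniform strong consistency

**Theorem 3.1.** *Assume (A0)–(A3), (A4)(i), and (A5) with some $0<\gamma\le1$. Let $m$ be continuous at every point of $J$, and suppose that*

$$\sum_{n\ge1}\exp\{-c\,n\,(a_nv_n)^{1+1/\gamma}\}<\infty\quad\text{for every }c>0. \tag{3.1}$$

*Then*

$$\sup_{x\in J}|\tilde m_n(x)-m(x)|\to0\quad a.s. \tag{3.2}$$

Condition (3.1) holds whenever $n(a_nv_n)^{1+1/\gamma}/\log n\to\infty$. The case $a=0$ is included, and then $a_n=\epsilon_n$.

Theorem 3.1 of [4] is phrased through a constant $\lambda>0$ and two sequences $M_n\to\infty$ and $\nu_n\to\infty$. With $\alpha_n=v_n^{-2}$, they are required to satisfy

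$$a_n^{-2}b_n^{\alpha_n-1}\alpha_n^{7/2}M_n\nu_n^{-1}\to0, \tag{3.3}$$

$$\sum_{n\ge1}\nu_n\exp\left(-\pi\lambda^2a_n^2nM_n^{-2}v_n^2\right)<\infty. \tag{3.4}$$

In the proof given there, $M_n$ is the truncation level

$$M_n=\{n\log n\,(\log\log n)^{1+\zeta}\}^{1/\gamma},\qquad\zeta>0. \tag{3.5}$$

**Corollary 3.1** (Theorem 3.1 of [4]). *Assume (A0)–(A5), and let $m$ be continuous at every point of $J$. Suppose that (3.4) holds for some $\lambda>0$, $M_n\to\infty$ and $\nu_n\to\infty$. Then (3.2) holds in each of the following cases:*

*(a) $\mathbb EU_1^2<\infty$, and $M_n$ is arbitrary;*

*(b) $M_n$ is given by (3.5).*

**Remark 3.1.** Condition (A4) of [4] asks that the conditional mean of $U_i^2$ exist. If this is understood to include integrability, case (a) is the theorem of [4] for every choice of $M_n$. If it only means that $W_2$ is finite, case (b) is the theorem with the sequence used in its proof. Under this second reading the statement with arbitrary $M_n$ is false, as Section 4 shows. Condition (3.3) is not needed in either case.

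**Remark 3.2.** Conditions (3.4) and (3.5) together force $\gamma>2$; see the proof of the corollary. Theorem 3.1 therefore also covers heavier tails than the argument of [4].

### 3.2 Asymptotic normality

Put $s^2=W_2-m^2$ and

$$\overline h_n(y)=\int m\,Q_{y,v_n}f_n^*,\qquad\overline f_n(y)=\int Q_{y,v_n}f_n^*,\qquad\tilde B_n(x)=\frac{\overline h_n(x+\epsilon_n)}{\overline f_n(x+\epsilon_n)}-m(x).$$

Under (A4)(i), $\tilde B_n$ is the conditional bias defined in (3.3) of [4].

**Theorem 3.2** (Theorem 3.2 of [4]). *Let $x\ge0$ and $f(x)>0$. Assume (A0)–(A2), (A4) and (A6), and let $W_2$ be continuous at $x$.*

*(i) If $x>0$, then*

$$\sqrt{nv_n}\,\big(\tilde m_n(x)-m(x)-\tilde B_n(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(x)\big),\qquad\sigma^2(x)=\frac{s^2(x)}{2\sqrt\pi\,xf(x)}.$$

*(ii) If $x>0$, (A7) holds, $nv_n^5\to0$ and $\sqrt{nv_n}\,\epsilon_n\to0$, then*

$$\sqrt{nv_n}\,\big(\tilde m_n(x)-m(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(x)\big).$$

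*(iii) If $x=0$, $nv_n\epsilon_n\to\infty$ and $nv_n\epsilon_n^3\to0$, then*

$$\sqrt{nv_n\epsilon_n}\,\big(\tilde m_n(0)-m(0)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{s^2(0)}{2\sqrt\pi f(0)}\Big).$$

**Remark 3.3.** Part (iii) requires neither (A7) nor the condition $nv_n^5\epsilon_n\to0$ of [4].

## 4 An illustration of the moment condition

This section is not used in the proofs. It shows that (3.2) can fail when neither case of Corollary 3.1 applies.

**Example 4.1.** Take independent pairs with $f(t)=te^{-t}$, and let $\phi(y)=y$, $J=[1/4,3/4]$ and $d(t)=\min(|t-1/2|,1)$. Given $X_i=t\ne1/2$, let $Y_i=d(t)^{-4}$ with probability $d(t)^5$, and $Y_i=0$ otherwise. Then $m=d$ is bounded and continuous, and $W_2=d^{-3}$ is finite almost everywhere. Condition (A5) holds with $\gamma=1/4$ and $L\equiv1$.

Choose $v_n=n^{-2/5}$, $\epsilon_n=1/n$ and $M_n=\nu_n=\log n$. Then (A0)–(A5) hold, (3.3) holds because $b<1$, and (3.4) holds for every $\lambda>0$.

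For some $c>0$,

$$\mathbb P(Y_n>n^{2/3})=\mathbb E\big[d(X_n)^5\,1\{d(X_n)<n^{-1/6}\}\big]\ge c/n .$$

By the second Borel–Cantelli lemma, almost surely $Y_n>n^{2/3}$ for infinitely many $n$. Along these indices $X_n\to1/2$, so eventually $X_n-\epsilon_n\in J$. Stirling's formula gives $Q_{y,v}(y)\sim(\sqrt{2\pi}\,yv)^{-1}$ as $v\to0$. Hence, along the same indices and for some $c'>0$,

$$h_n(X_n)\ge n^{-1}Y_nQ_{X_n,v_n}(X_n)\ge c'n^{1/15}.$$

The denominator $f_n(X_n)$ stays bounded, by (5.5) below with $\phi\equiv1$ and $\gamma=1$. Thus $\limsup_n\sup_J|\tilde m_n-m|=\infty$ a.s.

## 5 Appendix: Proofs

We take $n$ large enough that $v_n^2\le1/2$. The letter $C$ denotes constants that do not depend on $n$. Conditional expectations are computed from regular conditional distributions, so that they are defined for all bounded Borel test functions at once.

The first lemma contains everything we need about the kernel. Part (d) is the form of Hille's lemma used in [4]; see Feller [9, §VII.1].

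**Lemma 5.1.** *Let $v^2\le1/2$ and $\widehat Q_{y,v}(u)=\int e^{\mathrm iut}Q_{y,v}(t)\,dt$.*

*(a) For each $y_0>0$ there is a probability density $w$ on $\mathbb R$ such that*

$$\frac1{2\pi}|\widehat Q_{y,v}(u)|\le\frac{w(u)}{y_0v}\qquad\text{for all }y\ge y_0,\ u\in\mathbb R .$$

*In particular, $Q_{y,v}\le1/(yv)$.*

*(b) The quantity $yv\int Q_{y,v}^2$ does not depend on $y$, and it tends to $1/(2\sqrt\pi)$ as $v\to0$.*

*(c) $Q_{y,v}(t)\le|t-y(1-v^2)|^{-1}$.*

*(d) Assume (A0). If $g$ is a bounded Borel function on $\mathbb R^+$, continuous at every point of a compact set $S$, then*

$$\sup_{x\in S}\int|g(t)-g(x)|\,Q_{x+\epsilon_n,v_n}(t)\,dt\to0 .$$

**Proof of Lemma 5.1.** (a) We have $\widehat Q_{y,v}(u)=(1-\mathrm iuyv^2)^{-1/v^2}$. Since $1/(2v^2)\ge1$, Bernoulli's inequality gives

$$|\widehat Q_{y,v}(u)|=(1+u^2y^2v^4)^{-1/(2v^2)}\le(1+u^2y_0^2v^2/2)^{-1}.$$

The right side has integral $\sqrt2\pi/(y_0v)$. Normalize it to obtain $w$. The bound on $Q_{y,v}$ follows by Fourier inversion with $y_0=y$.

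(b) By Plancherel's identity and the substitution $z=uyv$, the quantity equals $(2\pi)^{-1}\int(1+z^2v^2)^{-1/v^2}dz$. The integrand tends to $e^{-z^2}$ and is at most $(1+z^2)^{-1}$, so dominated convergence applies.

(c) The density is unimodal with mode $y(1-v^2)$. It is therefore at least $Q_{y,v}(t)$ between $t$ and the mode, and its integral is one.

(d) Let $\omega(\eta)$ be the supremum of $|g(t)-g(x)|$ over $x\in S$ and $t\ge0$ with $|t-x|\le\eta$. By compactness, $\omega(\eta)\to0$ as $\eta\to0$. By Chebyshev's inequality the integral is at most

$$\omega(\eta)+2\|g\|\,\eta^{-2}\{\epsilon_n^2+(x+\epsilon_n)^2v_n^2\}.$$

Let $n\to\infty$ and then $\eta\to0$. □

The next proposition takes the place of both the truncation and the covering argument.

**Proposition 5.1.** *Let $0<\gamma\le1$ and $p=1+\gamma$, and assume (A0) and (3.1). Let $(X_i,V_i)$ be adapted to a filtration $(\mathcal H_i)$, with $\mathbb E|V_i|^p<\infty$. Write $\mathbb E_{i-1}=\mathbb E(\cdot\mid\mathcal H_{i-1})$ and*

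$$D_n(g)=\sum_{i=1}^n\big\{V_ig(X_i)-\mathbb E_{i-1}[V_ig(X_i)]\big\},\qquad T_n=\sum_{i=1}^n\big\{|V_i|^p+\mathbb E_{i-1}|V_i|^p\big\}.$$

*If $T_n=O(n)$ a.s., then $\Delta_n:=n^{-1}\sup_{y\ge a_n}|D_n(Q_{y,v_n})|\to0$ a.s.*

**Proof of Proposition 5.1.** Put $r_n=a_nv_n$ and $e_u(t)=e^{-\mathrm iut}$. Fourier inversion gives $Q_{y,v_n}=(2\pi)^{-1}\int\widehat Q_{y,v_n}(u)\,e_u\,du$. By Fubini's theorem and Lemma 5.1(a), there is a non-random probability density $w_n$ such that

$$nr_n\Delta_n\le\int|D_n(e_u)|\,w_n(u)\,du. \tag{5.1}$$

For every real $z$,

$$e^{z-|z|^p}\le1+z+|z|^p. \tag{5.2}$$

Indeed, if $|z|\ge1$, the left side is at most one and the right side is at least one. If $|z|\le1$, then $e^z\le1+z+z^2\le1+z+|z|^p$.

Let $\theta>0$, let $\psi$ be a real Borel function with $|\psi|\le1$, and put $Z_i=\theta V_i\psi(X_i)$. By (5.2) and the inequality $1+z\le e^z$,

$$\mathbb E_{i-1}\exp\big(Z_i-|Z_i|^p-\mathbb E_{i-1}Z_i-\mathbb E_{i-1}|Z_i|^p\big)\le1 .$$

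The product of these exponentials over $i\le n$ thus has mean at most one. Since $|Z_i|\le\theta|V_i|$, it follows that

$$\mathbb E\exp\{\theta D_n(\psi)-\theta^pT_n\}\le1 .$$

Now $|D_n(e_u)|\le2\max_\psi D_n(\psi)$, where $\psi$ runs over the four functions $\pm\cos(ut)$ and $\pm\sin(ut)$. Hence, for every $u$,

$$\mathbb E\exp\{\tfrac\theta2|D_n(e_u)|-\theta^pT_n\}\le4. \tag{5.3}$$

Integrate (5.3) against $w_n$. Jensen's inequality and (5.1) give

$$\mathbb E\exp\{\tfrac\theta2nr_n\Delta_n-\theta^pT_n\}\le4. \tag{5.4}$$

Fix $\kappa>0$ and take $\theta=\kappa r_n^{1/\gamma}$, so that $\theta r_n=\kappa r_n^{1+1/\gamma}$ and $\theta^p=\kappa^pr_n^{1+1/\gamma}$. By (5.4) and Markov's inequality,

$$\mathbb P\big\{\Delta_n>2\kappa^\gamma(1+T_n/n)\big\}\le4\exp\{-\kappa^pnr_n^{1+1/\gamma}\}.$$

The right side is summable by (3.1). The Borel–Cantelli lemma yields

$$\limsup_n\Delta_n\le2\kappa^\gamma\big(1+\limsup_nT_n/n\big)\quad a.s.$$

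Let $\kappa\to0$ along a sequence. □

**Proof of Theorem 3.1.** We apply Proposition 5.1 twice.

First take $(V_i,\mathcal H_i)=(U_i,\mathcal G_i)$. Then $T_n=\sum_{i\le n}\{|U_i|^p+L(X_i)\}$, which is $O(n)$ a.s. by (A5) and the ergodic theorem. By (A4)(i), $\mathbb E_{i-1}[U_ig(X_i)]=m(X_i)g(X_i)$.

Next take $(V_i,\mathcal H_i)=(m(X_i),\mathcal F_i)$. Then $T_n=O(n)$ because $m$ is bounded, and $n^{-1}\sum_{i\le n}\mathbb E_{i-1}[m(X_i)g(X_i)]=\int mgf_n^*$.

Adding the two conclusions gives $\sup_{y\ge a_n}|h_n(y)-\overline h_n(y)|\to0$ a.s. Moreover,

$$|\overline h_n(x+\epsilon_n)-h(x)|\le\|m\|\,\|f_n^*-f\|+\int|h(t)-h(x)|\,Q_{x+\epsilon_n,v_n}(t)\,dt .$$

By (A2) and Lemma 5.1(d), we obtain

$$\sup_{x\in J}|h_n(x+\epsilon_n)-h(x)|\to0\quad a.s. \tag{5.5}$$

The case $\phi\equiv1$ of (5.5) says that $f_n(x+\epsilon_n)\to f(x)$ uniformly on $J$, almost surely. Since $h$ is bounded and $\inf_Jf>0$, taking the ratio gives (3.2). □

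**Proof of Corollary 3.1.** (a) By (A4)(ii), condition (A5) holds with $\gamma=1$ and $L=W_2$. Given $c>0$, we have $\nu_n\ge1$ and $\pi\lambda^2M_n^{-2}\le c$ for large $n$. So (3.4) implies (3.1) with $\gamma=1$, and Theorem 3.1 applies.

(b) The terms of (3.4) tend to zero, so $na_n^2v_n^2/M_n^2\to\infty$. In particular $M_n=o(\sqrt n)$, and (3.5) forces $\gamma>2$. Then (A5) gives $\mathbb EU_1^2<\infty$, which is case (a). □

We now turn to Theorem 3.2. Interior and boundary points are treated together. Put

$$y=x+\epsilon_n,\qquad Q=Q_{y,v_n},\qquad r=yv_n,\qquad\rho^2=\int(t-x)^2Q(t)\,dt=\epsilon_n^2+r^2 .$$

In all three parts of the theorem, $r\to0$, $\rho\to0$ and $nr\to\infty$. Let $R_i=U_i-m(X_i)$ and $k(t)=(m(t)-m(x))Q(t)$. Then

$$f_n(y)\big(\tilde m_n(x)-m(x)\big)=N_n+K_n, \tag{5.6}$$

where

$$N_n=\frac1n\sum_{i=1}^nR_iQ(X_i),\qquad K_n=\frac1n\sum_{i=1}^nk(X_i).$$

We use the martingale central limit theorem in the following form (Hall and Heyde [10, Corollary 3.1]). For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be martingale differences with respect to $(\mathcal F_i)$. Suppose that $\sum_i\mathbb E(\xi_{ni}^2\mid\mathcal F_{i-1})$ tends in probability to a constant $\tau^2$, and that $\sum_i\mathbb E|\xi_{ni}|^{2+\delta}\to0$. Then $\sum_i\xi_{ni}\xrightarrow{\mathcal D}\mathcal N(0,\tau^2)$.

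**Proposition 5.2.** *Under the common assumptions of Theorem 3.2, if $nr\to\infty$, then*

$$\sqrt{nr}\,N_n\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{s^2(x)f(x)}{2\sqrt\pi}\Big).$$

**Proof of Proposition 5.2.** By (A4), $\mathbb E(R_i\mid\mathcal G_{i-1})=0$ and $\mathbb E(R_i^2\mid\mathcal G_{i-1})=s^2(X_i)$. Choose $\eta>0$ so that $s^2$ and $\mathbb E(|R_1|^{2+\delta}\mid X_1=\cdot)$ are bounded on $I=\{t\ge0:|t-x|\le\eta\}$.

By Lemma 5.1(c), $Q\le2/\eta$ outside $I$ for large $n$. The terms of $\sqrt{nr}\,N_n$ with $X_i\notin I$ are orthogonal, so their sum has second moment at most $4r\eta^{-2}\mathbb ER_1^2\to0$.

The remaining terms are the martingale differences $\xi_{ni}=\sqrt{r/n}\,R_i1_I(X_i)Q(X_i)$. They satisfy

$$\sum_{i=1}^n\mathbb E(\xi_{ni}^2\mid\mathcal F_{i-1})=\int s^2\,1_I\,f_n^*\,rQ^2 .$$

Since $rQ^2\le Q$, this differs from $s^2(x)f(x)\,r\int Q^2$ by at most

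$$\|s^21_I\|\,\|f_n^*-f\|+\int\big|s^21_If-s^2(x)f(x)\big|\,Q .$$

This bound tends to zero a.s. by (A2) and Lemma 5.1(d), and $r\int Q^2\to1/(2\sqrt\pi)$ by Lemma 5.1(b). Finally, $Q\le1/r$ gives

$$\sum_{i=1}^n\mathbb E|\xi_{ni}|^{2+\delta}\le Cn\,(r/n)^{1+\delta/2}\int Q^{2+\delta}\le C(nr)^{-\delta/2}\to0 .$$

The martingale central limit theorem applies. □

**Proof of Theorem 3.2.** Since $m$ is Lipschitz, $f$ is bounded and $Q\le1/r$, we have

$$\int|k|\le C\rho,\qquad\mathbb Ek^2(X_1)\le C\rho^2/r,\qquad\mathbb EQ^2(X_1)\le C/r. \tag{5.7}$$

Put $\overline K_n=\int kf_n^*=\tilde B_n(x)\overline f_n(y)$. Both $f_n(y)-\overline f_n(y)$ and $K_n-\overline K_n$ are averages of martingale differences. By orthogonality and (5.7),

$$nr\,\mathbb E\big(f_n(y)-\overline f_n(y)\big)^2\le C,\qquad nr\,\mathbb E(K_n-\overline K_n)^2\le C\rho^2\to0. \tag{5.8}$$

By (A2) and Lemma 5.1(d), $\overline f_n(y)\to f(x)$ a.s. Hence $f_n(y)\to f(x)>0$ in probability. Note also that $r/v_n\to x$, and that $r=v_n\epsilon_n$ when $x=0$.

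*Part (i).* We have $|\overline K_n|\le C\rho\|f_n^*\|\to0$ a.s., so $\tilde B_n(x)\to0$ a.s. By (5.6),

$$f_n(y)\big(\tilde m_n(x)-m(x)-\tilde B_n(x)\big)=N_n+(K_n-\overline K_n)-\tilde B_n(x)\big(f_n(y)-\overline f_n(y)\big).$$

The last two terms are $o_{\mathbb P}((nr)^{-1/2})$ by (5.8). Proposition 5.2 and Slutsky's lemma give (i).

For the other two parts, (5.6) and Proposition 5.2 show that it suffices to prove $\sqrt{nr}\,K_n\to0$ in probability.

*Part (ii).* The function $\ell=(m-m(x))f$ vanishes at $x$ and has a bounded second derivative. Therefore

$$\mathbb EK_n=\int\ell\,Q=\ell'(x)\epsilon_n+O(\rho^2)=O(\epsilon_n+v_n^2),$$

and the bandwidth conditions give $\sqrt{nr}\,\mathbb EK_n\to0$.

For $j\ge1$, conditioning on $\mathcal F_j$ and then on $\mathcal F_1$ gives

$$\operatorname{Cov}\big(k(X_1),k(X_{j+1})\big)=\int k(t)\,\mathbb E\big[k(X_1)\,\mathcal P_1f(t\mid\mathcal F_j)\big]\,dt .$$

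By the Cauchy–Schwarz inequality, (A7) and (5.7), the sum over $j$ of the absolute values of these covariances is at most

$$\Theta\,\|k(X_1)\|_2\int|k|\le C\rho^2/\sqrt r .$$

Stationarity and (5.7) now give $nr\operatorname{Var}K_n\le C\rho^2(1+\sqrt r)\to0$.

*Part (iii).* When $x=0$ we have $\rho\le2\epsilon_n$. By (5.7),

$$\sqrt{nr}\;\mathbb E|K_n|\le C\sqrt{nr}\,\epsilon_n=C(nv_n\epsilon_n^3)^{1/2}\to0 .$$

This completes the proof. □

## References

[1] Bercu, B. & Touati, A., 2008, Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, **18**, 1848–1869.

[2] Bierens, H.J., 1983, Uniform consistency of kernel estimators of a regression function under generalized conditions. *J. Amer. Statist. Assoc.*, **78**, 699–707.

[3] Bouezmarni, T. & Rombouts, J.V.K., 2010, Nonparametric density estimation for positive time series. *Comput. Statist. Data Anal.*, **54**, 245–261.

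[4] Chaubey, Y.P., Laïb, N. & Sen, A., 2010, Generalised kernel smoothing for non-negative stationary ergodic processes. *J. Nonparametr. Stat.*, **22**, 973–997. Statements and numbering are quoted from the manuscript of September 4, 2009.

[5] Chaubey, Y.P., Sen, A. & Sen, P.K., 2007, A new smooth density estimator for non-negative random variables. Technical Report, Concordia University, Montreal.

[6] Chen, S.X., 2000, Probability density function estimation using gamma kernels. *Ann. Inst. Statist. Math.*, **52**, 471–480.

[7] de la Peña, V.H., Klass, M.J. & Lai, T.L., 2004, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, **32**, 1902–1933.

[8] Delyon, B., 2009, Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, **14**, 752–779.

[9] Feller, W., 1971, *An Introduction to Probability Theory and its Applications*, vol. II, 2nd ed. Wiley, New York.

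[10] Hall, P. & Heyde, C.C., 1980, *Martingale Limit Theory and its Application*. Academic Press, New York.

[11] Parzen, E., 1962, On estimation of a probability density function and mode. *Ann. Math. Statist.*, **33**, 1065–1076.

[12] Rosa, A.C. & Nogueira, M.E., 2016, Nonparametric estimation of a regression function using the gamma kernel method in ergodic processes. arXiv:1605.07520.

[13] Shi, J. & Song, W., 2016, Asymptotic results in gamma kernel regression. *Comm. Statist. Theory Methods*, **45**, 3489–3509.

[14] Wu, W.B., 2003, Nonparametric estimation for stationary processes. Technical Report No. 536, University of Chicago.
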